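# On the Effect of Step Sizes and Relaxation in Customized Proximal Point Algorithms: A Sharp Instance-wise Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much work on customized proximal point algorithms (PPA) aims at larger step sizes and relaxation factors, in the belief that they give faster convergence. Worst-case rates cannot confirm this, since they do not compare two parameter choices on the same problem. In this paper we make the comparison on any convex problem with bilinear coupling that has a saddle point. Speed is measured by the halving time $T$, the number of iterations needed to halve the distance to the solution set from the worst starting point. For scalar primal and dual steps $(\tau,\sigma)$ and $(\tau',\sigma')$ we prove

$$T(\tau,\sigma)\le C\Big(1+\max\Big\{\frac{\tau'}{\tau},\frac{\sigma'}{\sigma},\frac{\tau'\sigma'}{\tau\sigma}\Big\}\,T(\tau',\sigma')\Big).$$

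The constant $C$ is absolute for the exact PPA, for the primal-dual hybrid gradient method (PDHG) with $\tau\sigma\|A\|^2\le1$, and for ADMM with full-rank blocks. Error-bound arguments give only the square of $T(\tau',\sigma')$. For Ma's dual relaxation on equality-constrained problems, $C$ is uniform in $\gamma\in[1,2]$ and depends only on the margin to the stability boundary. Classical relaxation by a factor $\alpha$ can cost an additional factor $1/(2-\alpha)$. The inequality is complete up to constants: on a finite set of steps, every dependence that it allows occurs, up to scale, for a quadratic program. It fails for coordinatewise relaxation and for general monotone variational inequalities, where over-relaxation can square the halving time.

**Keywords.** Convex minimization, Proximal point algorithm, Relaxation, Step size, Convergence rate.

## 1 Introduction

We consider the linearly constrained problem

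$$\min\{\theta(x)\mid Ax=b\},\tag{1.1}$$

where $A\in\Re^{m\times n}$ and $\theta$ is closed, proper and convex. A constraint $x\in\mathcal X$ is absorbed into $\theta$. More generally, we seek a saddle point of

$$\theta(x)-\lambda^TAx-\varphi(\lambda),\tag{1.2}$$

with $\varphi$ closed, proper and convex. Problem (1.1) is the case $\varphi(\lambda)=-b^T\lambda$. For $w=(x,\lambda)$, the associated variational inequality (VI) is

$$0\in\mathcal T(w):=\big(\partial\theta(x)-A^T\lambda,\ \partial\varphi(\lambda)+Ax\big).\tag{1.3}$$

The operator $\mathcal T$ is maximal monotone. We assume throughout that the set $\Omega^*$ of saddle points is nonempty. It is a product of two closed convex sets.

The PPA [18] computes from $w^k$ the point $\tilde w^k$ with $Q(w^k-\tilde w^k)\in\mathcal T(\tilde w^k)$. The *exact PPA* takes $Q=\mathrm{diag}(rI,sI)$ and $w^{k+1}=\tilde w^k$. He and Yuan [14] observed that the customized matrix $Q=\begin{pmatrix}rI&A^T\\A&sI\end{pmatrix}$ gives the PDHG step of [5],

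$$\tilde x^k=\mathrm{prox}_{\theta/r}\big(x^k+\tfrac1rA^T\lambda^k\big),\qquad \tilde\lambda^k=\mathrm{prox}_{\varphi/s}\big(\lambda^k-\tfrac1sA(2\tilde x^k-x^k)\big).\tag{1.4}$$

The *classical relaxation* [11, 7] continues with

$$w^{k+1}=w^k-\alpha(w^k-\tilde w^k).\tag{1.5}$$

This step can destroy the sparsity or low rank of $\tilde x^k$. For (1.1), Ma [17] therefore proposed the *dual relaxation*

$$x^{k+1}=\tilde x^k,\qquad \lambda^{k+1}=\lambda^k-\tfrac1s\big\{\gamma(Ax^{k+1}-b)+A(x^{k+1}-x^k)\big\}.\tag{1.6}$$

He proved convergence for $\gamma\in(0,2)$ and $rs>\|A\|^2$, and observed a speedup numerically. His relaxed linearized augmented Lagrangian method and relaxed dual-primal scheme are again (1.6), written in the multipliers $\lambda^k+\frac1s(Ax^k-b)$ and $\lambda^k+\frac2s(Ax^k-b)$. Later papers enlarged the admissible parameters further [13, 1, 20].

The premise of this line of work is that larger steps are better. The $\mathcal O(1/t)$ bounds do not test it, because a given problem may be solved much faster than they predict. Exact parameter dependence is known for subspaces and certain quadratic programs [2, 9], and for the worst case over smooth strongly convex problems [10]. Growth conditions give refined upper bounds [8].

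To our knowledge, the only comparison available on a general problem goes through error bounds [16], [15, Theorem 4.1 and its proof]. If one method halves the distance to $\Omega^*$ in $N$ steps, that distance is $\mathcal O(N)$ times the residual. A second method with comparable steps then halves it in $\mathcal O(N^2)$ steps. This leaves open whether doubling a step size can turn a thousand iterations into a million. We show that it cannot, and we determine how much the count can change.

### Main result

Put $\chi=\|A\|^2/(rs)$ and fix a margin $\mu\in(0,\frac14]$. We call the following methods *admissible*. Each is a map $S:w^k\mapsto w^{k+1}$ with effective steps $(\tau,\sigma)$ and a factor $c(S)$.

| Method | Conditions | $(\tau,\sigma)$ | $c(S)$ |
|---|---|---|---|
| Exact PPA for (1.2) | $r,s>0$ | $(1/r,\,1/s)$ | $1$ |
| (1.4)–(1.5) for (1.2) | $1\le\alpha<2$, $\chi\le1$, $\alpha\chi/2\le1-\mu$ | $(\alpha/r,\,\alpha/s)$ | $1/(2-\alpha)$ |
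| (1.6) for (1.1) | $1\le\gamma\le2$, $(2+\gamma)\chi/4\le1-\mu$ | $(1/r,\,\gamma/s)$ | $1$ |

Unrelaxed PDHG with $\chi\le1$ is admissible with $\mu=\frac14$. The condition in the last row exhausts the stability range of [13] as $\mu\downarrow0$.

With each method we associate

$$W=\mathrm{diag}(\tau^{-1}I,\sigma^{-1}I),\qquad |w|=\|w\|_W,\qquad|\zeta|_*=\|\zeta\|_{W^{-1}},\qquad D(w)=\min_{\bar w\in\Omega^*}|w-\bar w|.$$

For $0<R\le\infty$ and finite $\varepsilon\in[0,R]$, the *halving time* $T(S;R,\varepsilon)$ is the least integer $N\ge1$ such that

$$D(S^kw)\le\max\{\tfrac12D(w),\varepsilon\}\quad\text{whenever }k\ge N\text{ and }D(w)\le R.$$

It is $\infty$ if there is no such $N$. The numbers

$$T_{\rm glob}(S)=T(S;\infty,0),\qquad T_{\rm loc}(S)=\inf_{R>0}T(S;R,0)$$

describe uniform linear convergence, globally and near $\Omega^*$. Positive $\varepsilon$ covers sublinear convergence. Primes refer to a second method $S'$, and we write

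$$\kappa=\max\Big\{\frac{\tau'}\tau,\frac{\sigma'}\sigma\Big\},\qquad K=\max\Big\{\frac{\tau'}\tau,\frac{\sigma'}\sigma,\frac{\tau'\sigma'}{\tau\sigma}\Big\}.\tag{1.7}$$

**Theorem 1.1.** *There is a constant $C\ge1$, depending only on $\mu$, with the following property. For every problem with a saddle point, any two admissible methods $S,S'$ for it, and all $R,\varepsilon$,*

$$T(S;R,\varepsilon)\le C\,c(S)\Big(1+K\,T\Big(S';\frac{CR}{\sqrt\kappa},\frac{\varepsilon}{C\sqrt\kappa}\Big)\Big).\tag{1.8}$$

*In particular, $T(S)\le C\,c(S)\,(1+K\,T(S'))$ for $T=T_{\rm glob}$ and for $T=T_{\rm loc}$.*

No smoothness, growth condition or uniqueness is assumed. We do not optimize $C$, so the theorem does not assert a strict gain from raising $\gamma$ from $1$ to $2$.

The proof compares interpolated trajectories, as in the theory of nonlinear semigroups [6, 3]. Its main step rescales time and the two blocks of variables by different factors, and bounds the resulting error by the energy that a slow trajectory loses. A related principle for linear damped waves is due to Haraux [12].

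The paper is organized as follows. Section 2 isolates four conditions and verifies them for the admissible methods. Section 3 treats ADMM. Section 4 proves Theorem 1.1, and Section 5 derives its consequences for convergence rates. Section 6 shows that the theorem is sharp and that scalar steps and convexity are both needed. Section 7 concludes.

## 2 Relaxed customized PPA

For $\rho\ge0$, let

$$\mathcal T_\rho(w)=\mathrm{conv}\{\zeta\mid \zeta\in\mathcal T(u),\ |u-w|\le\rho,\ |\zeta|_*\le\rho\}.$$

Our analysis uses only the following properties of a map $S$ and its trajectories $w^k=S^kw^0$.

**Comparison conditions.** There are constants $L,L_1\ge1$ such that:

- **(C1)** $|S^kw-S^k\hat w|\le L|w-\hat w|$ for all $w,\hat w$ and $k$.
- **(C2)** $|w-Sw|\le L|\zeta|_*$ whenever $\zeta\in\mathcal T(w)$.
- **(C3)** For each trajectory there are points $p^k$ such that, with $\rho_k=L|w^k-w^{k+1}|$,
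$$|p^k-w^k|\le\rho_k,\qquad W(p^k-p^{k+1})\in\mathcal T_{\rho_k}(p^k).$$
- **(C4)** $(k+1)|w^k-w^{k+1}|^2\le L_1D(w^0)^2$ for all $k\ge0$.

By (C2), $S$ fixes every point of $\Omega^*$, so (C1) gives $D(S^kw)\le LD(w)$. Condition (C3) is in the spirit of the hybrid extragradient step [19]. Condition (C4) is the usual non-ergodic rate.

**Lemma 2.1.** *Every admissible method satisfies (C1)–(C4), with $L$ depending only on $\mu$ and $L_1=L\,c(S)$.*

For the exact PPA this holds with $L=1$ and $p^k=w^k$, by firm nonexpansiveness of the resolvent. The other two cases are proved below. In this section, $X\lesssim Y$ means that $X\le cY$ with $c$ depending only on $\mu$.

Two normalizations will be useful. First, rescaling $x$ and $\lambda$ by positive scalars, together with the data and the steps, preserves the form (1.2), the number $\chi$ and the four conditions. Second, for $\bar w\in\Omega^*$ the functions

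$$f(x)=\theta(\bar x+x)-\theta(\bar x)-\langle A^T\bar\lambda,x\rangle,\qquad\psi(\lambda)=\varphi(\bar\lambda+\lambda)-\varphi(\bar\lambda)+\langle A\bar x,\lambda\rangle\tag{2.1}$$

are nonnegative and vanish at $0$. Moreover, $\mathcal T(\bar w+w)=(\partial f(x)-A^T\lambda,\ \partial\psi(\lambda)+Ax)$. We call this *centering at $\bar w$*.

### 2.1 Classical relaxation

Normalize $r=s=1$. Then $\|A\|\le1$, $0\preceq Q\preceq2I$ and $W=I/\alpha$, so it suffices to estimate Euclidean norms. The inclusion $y\in(Q+\mathcal T)(\tilde w)$ has the unique solution

$$\tilde x=\mathrm{prox}_\theta(y_x),\qquad\tilde\lambda=\mathrm{prox}_\varphi(y_\lambda-2A\tilde x).$$

This defines a $3$-Lipschitz map $\tilde w=\mathcal J(y)$, and $\tilde w^k=\mathcal J(Qw^k)$. If $\zeta\in\mathcal T(w)$, then $w=\mathcal J(Qw+\zeta)$, which proves (C2).

Let $z^k$ be the difference of two trajectories and $\tilde z^k$ the difference of their predictors. Monotonicity gives $\langle Q(z^k-\tilde z^k),\tilde z^k\rangle\ge0$, and hence

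$$\|z^{k+1}\|_Q^2\le\|z^k\|_Q^2-\alpha(2-\alpha)\|z^k-\tilde z^k\|_Q^2.\tag{2.2}$$

Since $(1-\frac\alpha2)+\frac\alpha2(1-\chi)\ge\mu$, either $1-\chi\ge\mu/2$ or $2-\alpha\ge\mu$. In the first case $Q\succeq\frac\mu4I$. In the second case we use $z^{k+1}=(1-\alpha)z^k+\alpha\tilde z^k$ and $\|\tilde z^k\|\lesssim\|z^k\|_Q$. In both cases,

$$\|z^k\|\lesssim(1-\mu)^k\|z^0\|+\sum_{i=0}^k(1-\mu)^{k-i}\|z^i\|_Q.\tag{2.3}$$

Together with (2.2), this proves (C1).

Put $\delta^k=w^k-\tilde w^k=(w^k-w^{k+1})/\alpha$. Applied to a trajectory and its shift, (2.2) shows that $\|\delta^k\|_Q$ is nonincreasing. Applied to a trajectory and a solution, it then gives

$$(k+1)\|\delta^k\|_Q^2\lesssim D(w^0)^2/(2-\alpha).$$

Insert this into (2.3) with $z^k=\alpha\delta^k$, and note that $\|\delta^0\|\lesssim D(w^0)$ by (C1). This proves (C4).

For (C3), we have $\zeta^k:=Q\delta^k\in\mathcal T(\tilde w^k)$. Combining the primal component of $\zeta^{k+1}$ with the dual component of $\zeta^k$ gives

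$$\hat\zeta^k:=\big(\zeta_x^{k+1}+A^T(\tilde\lambda^{k+1}-\tilde\lambda^k),\ \zeta^k_\lambda+A(\tilde x^{k+1}-\tilde x^k)\big)\in\mathcal T(\tilde x^{k+1},\tilde\lambda^k).$$

Set $p^k=(\tilde x^k,\ \lambda^k+A\delta_x^k)$. Since $\tilde w^{k+1}-\tilde w^k=-\delta^{k+1}-(\alpha-1)\delta^k$, we obtain

$$\hat\zeta^k+(\alpha-1)\zeta^k=\big(\delta_x^{k+1}+(\alpha-1)\delta_x^k,\ \ \alpha\delta_\lambda^k+A(\delta_x^k-\delta_x^{k+1})\big)=p^k-p^{k+1}.$$

Thus $W(p^k-p^{k+1})$ is a convex combination of $\hat\zeta^k$ and $\zeta^k$. By (C1), $\|\delta^{k+1}\|\lesssim\|\delta^k\|$. So both vectors have norm $\lesssim\|\delta^k\|$, and the points $p^k$, $\tilde w^k$ and $(\tilde x^{k+1},\tilde\lambda^k)$ lie within distance $\lesssim\|\delta^k\|$ of $w^k$. This proves (C3).

### 2.2 Dual relaxation

Normalize $\tau=\sigma=1$ and put $\vartheta=1/\gamma\in[\frac12,1]$. Admissibility becomes

$$\tfrac{2\vartheta+1}4\|A\|^2\le1-\mu.$$

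Write $e^k=Ax^k-b$, $\Delta^k=x^k-x^{k-1}$ and $\nu^k=\lambda^k+\vartheta e^k$. Then (1.6) reads

$$g^{k+1}:=A^T\lambda^k-\Delta^{k+1}\in\partial\theta(x^{k+1}),\qquad\nu^{k+1}=\nu^k-e^{k+1}.\tag{2.4}$$

In particular, $\lambda^{k+1}-\lambda^k=-e^k-(1+\vartheta)A\Delta^{k+1}$. Hence $\|e^k\|+\|\Delta^{k+1}\|$ and $\|w^{k+1}-w^k\|$ are comparable, with absolute constants.

With $p^k=(x^k,\nu^k)$ we have

$$p^k-p^{k+1}=(g^{k+1}-A^T\lambda^k,\ e^{k+1})\in\mathcal T(x^{k+1},\lambda^k),$$

and (C3) follows. If $\zeta=(g-A^T\lambda^0,e^0)$ with $g\in\partial\theta(x^0)$, then $x^0=\mathrm{prox}_\theta(x^0+g)$. So $\|\Delta^1\|\le\|g-A^T\lambda^0\|$, and (C2) follows.

For (C1), let the same letters denote differences of two trajectories, so that $e^k=Ax^k$. Put

$$E^k=\|x^k\|^2-\tfrac12\|e^k\|^2+\|\nu^k\|^2\ \ge\ \mu\|x^k\|^2+\|\nu^k\|^2.$$

Expanding (2.4) gives

$$2\langle g^{k+1},x^{k+1}\rangle=E^k-E^{k+1}-\|\Delta^{k+1}\|^2+\tfrac{2\vartheta+1}4\|A\Delta^{k+1}\|^2-\tfrac{2\vartheta-1}4\|e^k+e^{k+1}\|^2.$$

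The left side is nonnegative. We obtain an estimate of the type used in [13],

$$E^{k+1}\le E^k-\mu\|\Delta^{k+1}\|^2,\tag{2.5}$$

and this proves (C1).

The dissipation of $e^k$ in the identity above vanishes at $\gamma=2$. To obtain (C4) uniformly in $\gamma$, we use function values. Center at the solution nearest to $w^0$ and let $d=D(w^0)$. By (2.5), $\|w^k\|\lesssim d$ and $\sum_k\|\Delta^k\|^2\lesssim d^2$. For $k\ge1$ put

$$V^k=f(x^k)-\langle\nu^k,e^k\rangle-\tfrac{1-\vartheta}2\|e^k\|^2.$$

Since $0\le f(x^k)\le\langle g^k,x^k\rangle$, we have $|V^k|\lesssim d^2$. Now use $f(x^{k+1})-f(x^k)\ge\langle g^k,\Delta^{k+1}\rangle$ together with $\lambda^{k-1}=\nu^k+(1-\vartheta)e^k+\vartheta A\Delta^k$. This gives

$$V^{k+1}-V^k\ge\|e^{k+1}\|^2-\tfrac{1-\vartheta}2\|A\Delta^{k+1}\|^2-\langle(I-\vartheta A^TA)\Delta^k,\Delta^{k+1}\rangle.$$

Summation yields $\sum_k\|e^k\|^2\lesssim d^2$, and therefore $\sum_k\|w^{k+1}-w^k\|^2\lesssim d^2$. By (C1), $\|w^{k+1}-w^k\|\lesssim\|w^{i+1}-w^i\|$ for $i\le k$. This proves (C4) and completes the proof of Lemma 2.1. □

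## 3 Relaxed ADMM for the separable case

Consider

$$\min\{\theta_1(x)+\theta_2(y)\mid A_1x+A_2y=b\},\tag{3.1}$$

where $\theta_1,\theta_2$ are closed, proper and convex, $A_1,A_2$ have full column rank, and a saddle point exists. The relaxed ADMM of [17], with penalty $\beta$, factor $\alpha\in[1,2)$ and no proximal term, is

$$\begin{cases}x^{k+1}=\arg\min_x\{\theta_1(x)-\langle\lambda^k,A_1x\rangle+\frac\beta2\|A_1x+A_2y^k-b\|^2\},\\ \tilde\lambda^k=\lambda^k-\beta(A_1x^{k+1}+A_2y^k-b),\\ y^{k+1}=\arg\min_y\{\theta_2(y)-\langle\tilde\lambda^k,A_2y\rangle+\frac\beta2\|A_1x^{k+1}+A_2y-b\|^2\},\\ \lambda^{k+1}=\tilde\lambda^k-(\alpha-1)\beta(A_1x^{k+1}+A_2y^{k+1}-b).\end{cases}$$

We use the standard identification with a primal-dual method [7, 5]. Define $\theta(A_2y)=\theta_2(y)$, with $\theta=+\infty$ off the range of $A_2$, and let $\varphi(\lambda)=\theta_1^*(A_1^T\lambda)-b^T\lambda$. With $\xi^k=\lambda^k-\beta A_2y^k$ and $\tilde z^k=A_2y^{k+1}$, the optimality conditions give

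$$\tilde\lambda^k=\mathrm{prox}_{\beta\varphi}(\xi^k),\quad\tilde z^k=\mathrm{prox}_{\theta/\beta}\Big(\frac{2\tilde\lambda^k-\xi^k}\beta\Big),\quad\xi^{k+1}=\xi^k-\alpha(\xi^k-\tilde\lambda^k+\beta\tilde z^k).$$

Now apply (1.4)–(1.5) to $\theta(z)-\lambda^Tz-\varphi(\lambda)$ with $r=\beta$ and $s=1/\beta$, updating the dual variable first. The result is the same recursion for $\xi=\lambda-\beta z$, with the same predictors. We define the halving time of ADMM as that of this iteration on $(z,\lambda)$.

Reversing the order of the updates amounts to exchanging $(x,\theta,A)$ with $(\lambda,\varphi,-A^T)$, which preserves (1.3) and (C1)–(C4). Hence Lemma 2.1 holds for relaxed ADMM, with $\chi=1$ and $\mu=\min\{\frac14,1-\frac\alpha2\}$.

## 4 The comparison theorem

In this section $S$ satisfies (C1)–(C4), and $S'$ satisfies (C1)–(C3) in its own norm with the same $L$. Constants in $\lesssim$ depend only on $L$.

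Put

$$h=\sqrt{\frac{\tau'\sigma'}{\tau\sigma}},\qquad a_1=\sqrt{\frac{\tau'}{\kappa\tau}},\qquad a_2=\sqrt{\frac{\sigma'}{\kappa\sigma}},$$

and let $P=\mathrm{diag}(a_1I,a_2I)$ and $\bar P=\mathrm{diag}(a_2I,a_1I)$. Then $a_1,a_2\le1$, $h\le\kappa$ and $K=\max\{\kappa,h^2\}$. Direct computation gives

$$|Pw|'=\frac{|w|}{\sqrt\kappa},\qquad|\bar P\zeta|'_*=\frac{h|\zeta|_*}{\sqrt\kappa},\qquad hW'P=\bar PW.\tag{4.1}$$

For $\bar w\in\Omega^*$, let $\Phi(w)=\bar w+P(w-\bar w)$. Since $\Omega^*$ is a product, projection onto it is the blockwise Euclidean projection in either norm. If $\bar w$ is the projection of $w$, it is therefore also the projection of $\Phi(w)$, and

$$\sqrt\kappa\,D'(\Phi(w))=D(w).\tag{4.2}$$

The first lemma shows that this rescaling almost preserves the graph of $\mathcal T$. It relies on convexity, beyond monotonicity.

**Lemma 4.1.** *If $\zeta\in\mathcal T(u)$ and $\zeta'\in\mathcal T(u')$, then*

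$$\langle\zeta'-\bar P\zeta,\ u'-\Phi(u)\rangle\ge-\langle\zeta,u-\bar w\rangle.$$

*Proof.* Center at $\bar w$. Write $u=(x,\lambda)$ and $\zeta=(g-A^T\lambda,\,y+Ax)$ with $g\in\partial f(x)$ and $y\in\partial\psi(\lambda)$, and likewise for $u',\zeta'$. The terms containing $A$ cancel, so the claim is

$$\langle g'-a_2g,\,x'-a_1x\rangle+\langle y'-a_1y,\,\lambda'-a_2\lambda\rangle\ge-\langle g,x\rangle-\langle y,\lambda\rangle.$$

Both $f$ and $f^*$ are convex, nonnegative and zero at the origin. Using $\langle g,x\rangle\ge0$ and the Fenchel–Young inequality, we get

$$\begin{aligned}\langle g'-a_2g,\,x'-a_1x\rangle&\ge f(x')+f^*(g')-\langle g',a_1x\rangle-\langle a_2g,x'\rangle\\&\ge-f(a_1x)-f^*(a_2g)\ \ge\ -f(x)-f^*(g)=-\langle g,x\rangle.\end{aligned}$$

The same argument applies to $\psi$. □

Fix a trajectory of $S$ with $d=D(w^0)>0$ and an integer $M\ge1$, and put

$$\rho=2Ld\sqrt{L_1/M}.\tag{4.3}$$

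Let $p(t)$ be the piecewise affine interpolant of the points $p^k$ in (C3). By (C4), $\rho_k\le\rho/2$ for $k\ge M$, and $|p^k-p^{k+1}|\le\rho_k$ by (C3). Hence $|p(t)-w^{\lfloor t\rfloor}|\le\rho$ for $t\ge M$. At each non-integer $t\ge M$ there is a convex combination

$$-W\dot p(t)=\sum_i\eta_i\zeta_i,\qquad\zeta_i\in\mathcal T(u_i),\quad|u_i-p(t)|\le\rho,\quad|\zeta_i|_*\le\rho.\tag{4.4}$$

For every $\bar w\in\Omega^*$, monotonicity and (4.4) give

$$0\le\sum_i\eta_i\langle\zeta_i,u_i-\bar w\rangle\le\rho^2-\frac12\frac{d}{dt}|p(t)-\bar w|^2.\tag{4.5}$$

Define the loss rate

$$\ell(t)=\rho^2-\frac12\frac d{dt}D(p(t))^2.$$

The right side of (4.5) equals $\ell(t)$ when $\bar w$ is the projection of $p(t)$. Thus $\ell\ge0$.

**Lemma 4.2.** *Let $0<t_*\le M/2$. There is $t_1\in[M,2M]$ such that $t_1$ and $t_1+t_*$ are not integers and*

$$\ell(t_1)+\ell(t_1+t_*)+\frac1{t_*}\int_{t_1}^{t_1+2t_*}\ell\le16\rho^2.$$

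*Proof.* We have $D(p(M))\le Ld+\rho\le\frac32\sqrt M\rho$. Therefore

$$\int_M^{3M}\ell\le2M\rho^2+\tfrac12D(p(M))^2\le4M\rho^2.$$

The mean over $t_1\in[M,2M]$ of the expression in the lemma is at most $\frac4M\int_M^{3M}\ell\le16\rho^2$. So the inequality holds on a set of positive measure. □

The next lemma shows that $S'$ can follow any piece of the rescaled curve on which the loss is small.

**Lemma 4.3.** *Let $t_0\ge M$ be a non-integer and $J\ge1$ an integer such that*

$$\ell(t_0)\le16\rho^2,\qquad\int_{t_0}^{t_0+hJ}\ell\le16hJ\rho^2.$$

*Let $\bar w$ be the projection of $p(t_0)$ onto $\Omega^*$, and put $q(t)=\Phi(p(t_0+ht))$. Then there is a trajectory $w'^j$ of $S'$ with*

$$\sqrt\kappa\,|w'^j-q(j)|'\lesssim\sqrt{1+KJ}\,\rho,\qquad0\le j\le J.$$

*Proof.* We first choose the starting point, by the device of Brøndsted and Rockafellar [4]. By (4.5), one pair $(u,\zeta)$ in (4.4) at time $t_0$ satisfies $\langle\zeta,u-\bar w\rangle\le16\rho^2$. Since $\mathcal T$ is maximal monotone, there are $w'^0$ and $\zeta'\in\mathcal T(w'^0)$ with

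$$\zeta'-\bar P\zeta=J^{-1}W'(\Phi(u)-w'^0).$$

Lemma 4.1 and (4.1) give

$$|w'^0-\Phi(u)|'\le4\sqrt J\rho,\qquad|\zeta'|'_*\le\rho':=\frac{h\rho}{\sqrt\kappa}+\frac{4\rho}{\sqrt J}.\tag{4.6}$$

By (C2) and (C1), all steps of the trajectory from $w'^0$ have length at most $L^2\rho'$. Let $p'(t)$ interpolate the points that (C3) provides for this trajectory. Then $|p'(j)-w'^j|'\lesssim\rho'$, and at non-integer times there is a convex combination

$$-W'\dot p'(t)=\sum_l\eta_l'\zeta_l',\qquad\zeta'_l\in\mathcal T(u_l'),\qquad|u_l'-p'(t)|'+|\zeta_l'|'_*\lesssim\rho'.$$

Take the representation (4.4) at time $t_0+ht$. By (4.1),

$$-W'\dot q(t)=\sum_i\eta_i\bar P\zeta_i,\qquad|\bar P\zeta_i|'_*\le\rho',\qquad|\Phi(u_i)-q(t)|'\le\rho/\sqrt\kappa.$$

For almost every $t$ we thus have

$$\frac12\frac d{dt}\big(|p'-q|'\big)^2=-\sum_{i,l}\eta_i\eta_l'\langle\zeta_l'-\bar P\zeta_i,\ p'-q\rangle.$$

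Replace $p'-q$ by $u_l'-\Phi(u_i)$ in each term and apply Lemma 4.1. With a constant $c$ depending only on $L$, we get

$$\frac12\frac d{dt}\big(|p'-q|'\big)^2\le\sum_i\eta_i\langle\zeta_i,u_i-\bar w\rangle+c\rho'\Big(\rho'+\frac\rho{\sqrt\kappa}\Big).\tag{4.7}$$

We have $|p(\cdot)-\bar w|\ge D(p(\cdot))$, with equality at $t_0$. So (4.5) bounds the integral over $[0,j]$ of the sum in (4.7) by

$$\frac1h\int_{t_0}^{t_0+hj}\ell\le16J\rho^2.$$

By (4.6), $|p'(0)-q(0)|'\lesssim\rho'+\sqrt J\rho+\rho/\sqrt\kappa$. Integrating (4.7), we obtain

$$\begin{aligned}\kappa\big(|w'^j-q(j)|'\big)^2&\lesssim\rho^2+\kappa J\rho^2+\kappa J\rho'^2+\sqrt\kappa\,J\rho\rho'\\&\lesssim\big(1+\kappa J+h^2J+hJ+\sqrt{\kappa J}\big)\rho^2\ \lesssim\ (1+KJ)\rho^2.\end{aligned}$$

This proves the lemma. □

**Theorem 4.4.** *There is $C\ge1$, depending only on $L$, such that*

$$T(S;R,\varepsilon)\le CL_1\Big(1+K\,T\Big(S';\frac{CR}{\sqrt\kappa},\frac\varepsilon{C\sqrt\kappa}\Big)\Big).$$

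*Proof.* Let $R'=CR/\sqrt\kappa$ and $\varepsilon'=\varepsilon/(C\sqrt\kappa)$. We may assume that $N=T(S';R',\varepsilon')$ is finite. Take a trajectory of $S$ with $0<d=D(w^0)\le R$. For an integer $j_0\ge1$ and a number $C_0\ge4L^2$ to be chosen, put

$$n=j_0N,\qquad t_*=hn,\qquad M=\lceil C_0L_1(1+Kn)\rceil,\qquad\mathcal E=\sqrt{1+Kn}\,\rho.$$

Then $t_*\le M/2$, and (4.3) gives

$$\rho\le\mathcal E\le2Ld/\sqrt{C_0}\le d.$$

Take $t_1$ from Lemma 4.2 and let $t_2=t_1+t_*$. Lemma 4.3 applies with $(t_0,J)=(t_1,2n)$ and with $(t_0,J)=(t_2,n)$. In both cases, (4.2) gives

$$\sqrt\kappa\,D'(w'^0)\lesssim D(p(t_0))+\mathcal E\lesssim d.$$

Hence $D'(w'^0)\le R'$ if $C$ is large enough. After $j_0$ halvings we have, in both cases,

$$\sqrt\kappa\,D'(w'^n)\lesssim2^{-j_0}d+\varepsilon/C.\tag{4.8}$$

Put $Z=2^{-j_0}d+\varepsilon/C+\mathcal E$.

The first application shows that $p$ hardly moves between $t_2$ and $t_2+t_*$. Indeed, (C1) gives $|w'^{2n}-w'^n|'\le(1+L)D'(w'^n)$. By (4.1), (4.8) and Lemma 4.3,

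$$|p(t_2+t_*)-p(t_2)|=\sqrt\kappa\,|q(2n)-q(n)|'\lesssim Z.\tag{4.9}$$

The second application shows that this is possible only near $\Omega^*$. Let $q$ and $w'^j$ now refer to $(t_0,J)=(t_2,n)$. By (4.2),

$$D(p(t_2))=\sqrt\kappa\,D'(q(0))\le\sqrt\kappa\big(|q(0)-q(n)|'+|q(n)-w'^n|'+D'(w'^n)\big).$$

The three terms are bounded by (4.9), Lemma 4.3 and (4.8), respectively. Hence $D(p(t_2))\lesssim Z$.

Since $t_2\le3M$, we conclude that

$$D(w^k)\le LD(w^{\lfloor t_2\rfloor})\le C_1Z\qquad(k\ge3M),$$

where $C_1$ depends only on $L$. Choose $j_0$ and $C_0$ so that $C_1(2^{-j_0}+2L/\sqrt{C_0})\le\frac14$, and take $C\ge2C_1$. Then

$$D(w^k)\le\tfrac14d+\tfrac12\varepsilon\le\max\{\tfrac12d,\varepsilon\}\qquad(k\ge3M).$$

The integer $M$ does not depend on $w^0$, so $T(S;R,\varepsilon)\le3M$. Enlarging $C$ once more completes the proof. □

Theorem 1.1 follows from Theorem 4.4 and Lemma 2.1.

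## 5 Convergence rate

### 5.1 Linear rates

In this subsection $T$ is either $T_{\rm glob}$ or $T_{\rm loc}$, and constants in $\lesssim$ depend only on $\mu$. Since $T\ge1$, the following statements are special cases of Theorem 1.1.

**Corollary 5.1.** *Let $S,S'$ be admissible methods for the same problem, with $c(S)=c(S')=1$.*

1. *If $\tau\ge n\tau'$ and $\sigma\ge n\sigma'$ with $n\ge1$, then $T(S)\lesssim1+T(S')/n$.*
2. *If $\tau\le n_1\tau'$ and $\sigma\le n_2\sigma'$ with $n_1,n_2\ge1$, then $T(S')\lesssim n_1n_2\,T(S)$.*
3. *If $\tau\sigma=\tau'\sigma'$, then $T(S)\lesssim\max\{\tau/\tau',\tau'/\tau\}\,T(S')$.*

Thus enlarging one step never costs more than a constant factor. Enlarging both steps gives a proportional gain until the halving time is of order one. For PDHG, the curve $\tau\sigma\|A\|^2=1$ therefore contains nearly optimal parameters within the range $\chi\le1$. By the third statement, so does a geometric grid of ratio $2$ on that curve.

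**Corollary 5.2.** *Fix the problem and $r,s$. Whenever they are admissible, the exact PPA, PDHG and the dual relaxation with any $\gamma\in[1,2]$ have halving times within a constant factor of one another. An admissible classical relaxation satisfies*

$$T_{\rm PDHG}\lesssim T_\alpha\lesssim\frac{T_{\rm PDHG}}{2-\alpha}.$$

Up to a constant, the cheap customized subproblem loses nothing against the exact one. Likewise, the dual relaxation is never worse than the classical one.

Section 3 and Theorem 4.4 give the corresponding statement for ADMM.

**Corollary 5.3.** *For (3.1), relaxed ADMM with a fixed factor $\alpha\in[1,2)$ satisfies*

$$T(\beta)\le C_\alpha\max\{\beta/\beta',\beta'/\beta\}\,T(\beta')\qquad\text{for all }\beta,\beta'>0,$$

*where $C_\alpha$ depends only on $\alpha$.*

### 5.2 Sublinear rates

Say that $S$ has *order $a>0$* on a problem if, for some $R>0$,

$$\sup\{D(S^kw)\mid D(w)\le R\}=\mathcal O(k^{-a}).$$

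**Corollary 5.4.** *If one admissible method has order $a$ on a problem, then every admissible method for it has order $a$, whatever its steps and relaxation factor.*

*Proof.* If $S'$ has order $a$, then $T(S';R',\varepsilon')=\mathcal O(\varepsilon'^{-1/a})$ for some finite $R'>0$. Theorem 1.1 gives $T(S;R,\varepsilon)=\mathcal O(\varepsilon^{-1/a})$ for some finite $R>0$. Starting from $D(w)\le R$, the distance therefore stays at most $2^{-j}R$ after

$$\sum_{i=1}^jT(S;R,2^{-i}R)=\mathcal O(2^{j/a})$$

iterations. This is the assertion. □

## 6 Sharpness

The iterations in this section are linear and have the unique solution $0$. So $T_{\rm glob}=T_{\rm loc}=:T$ is the least $N$ such that $S^k$ has operator norm at most $\frac12$, in the norm $|\cdot|$, for all $k\ge N$.

### 6.1 The factor $K$ is the only restriction

For $c_1,c_2\ge0$, $c_3>0$ and small $\omega>0$, consider

$$\min\big\{\tfrac12(c_1\omega^2x_1^2+x_2^2)\ \big|\ \omega(\sqrt{c_3}\,x_1+\sqrt{c_2}\,x_2)=0\big\}.\tag{6.1}$$

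**Lemma 6.1.** *Fix $r,s>0$. As $\omega\downarrow0$, the halving times of the dual and the classical relaxation on (6.1) satisfy*

$$\omega^2T_\gamma\to\frac{\ln4}{\frac{c_1}r+\frac{\gamma c_2}s+\frac{c_3}{rs}},\qquad\omega^2T_\alpha\to\frac{\ln4}{\alpha\big(\frac{c_1}r+\frac{c_2}s+\frac{(2-\alpha)c_3}{rs}\big)}.$$

*Proof.* Consider (1.6), with $\tau=1/r$, $\sigma=\gamma/s$ and $\beta=1/s$. An eigenvector with $\lambda=1$ and eigenvalue $z=1+\omega\xi$ has

$$x_1=\frac{\tau\sqrt{c_3}}{\xi+\tau c_1\omega z},\qquad x_2=\frac{\tau\omega\sqrt{c_2}}{(1+\tau)z-1}.$$

The multiplier update becomes

$$\xi+\big(\sigma+(\sigma+\beta)\omega\xi\big)\Big(\frac{\tau c_3}{\xi+\tau c_1\omega z}+\frac{\tau c_2\omega}{(1+\tau)z-1}\Big)=0.$$

At $\omega=0$ this equation has the simple roots $\pm\mathrm i\sqrt{\tau\sigma c_3}$. The implicit function theorem gives

$$\xi=\pm\mathrm i\sqrt{\tau\sigma c_3}-\tfrac\omega2\big(\tau c_1+\sigma c_2+(\sigma+\beta)\tau c_3\big)+\mathcal O(\omega^2).$$

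Hence

$$|z|^2=1-\omega^2(\tau c_1+\sigma c_2+\tau\beta c_3)+\mathcal O(\omega^3).$$

The two eigenvectors tend to $(\mp\mathrm i\sqrt{\tau/\sigma},0,1)$. The third eigenvalue tends to $1/(1+\tau)$, with limiting eigenvector $(0,1,0)$. These three vectors are $W$-orthogonal. So the norm of $S^k$ is $(1+o(1))|z|^k$, uniformly in $k$, which proves the first limit.

The classical relaxation has the eigenvectors of the case $\gamma=1$. Its leading eigenvalues are $1+\alpha\omega\xi$, and its third eigenvalue tends to a point of $(-1,1)$. The same computation gives the second limit. □

On this family, the limiting gain from the dual relaxation lies between $1$ and $\gamma$. For $c_1=c_2=0$, the classical relaxation is slower than PDHG by the limiting factor $1/(\alpha(2-\alpha))$. So $c(S)$ cannot be dropped from Theorem 1.1.

For pairs $\pi=(\tau,\sigma)$ and $\pi'=(\tau',\sigma')$, write $K(\pi,\pi')$ for the number $K$ in (1.7).

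**Theorem 6.2.** *Let $\mathcal P$ be a finite set of step pairs, and let $t:\mathcal P\to(0,\infty)$ satisfy*

$$t(\pi)\le K(\pi,\pi')\,t(\pi')\qquad\text{for all }\pi,\pi'\in\mathcal P.$$

*For every sufficiently large $\Lambda$ there is a strongly convex quadratic program (1.1) on which PDHG is admissible for every $\pi\in\mathcal P$ and*

$$\Lambda\,t(\pi)\le T(\pi)\le4\Lambda\,t(\pi).$$

*Proof.* For each $\pi_0=(\tau_0,\sigma_0)\in\mathcal P$, take a copy of (6.1) with

$$(c_1,c_2,c_3)=\frac1{t(\pi_0)}\Big(\frac1{\tau_0},\frac1{\sigma_0},\frac1{\tau_0\sigma_0}\Big).$$

Form the direct sum of these copies. Its halving time is the maximum of theirs, and all pairs are admissible for small $\omega$. By Lemma 6.1,

$$\frac{\omega^2T(\pi)}{\ln4}\to\max_{\pi_0\in\mathcal P}\frac{t(\pi_0)}{\frac\tau{\tau_0}+\frac\sigma{\sigma_0}+\frac{\tau\sigma}{\tau_0\sigma_0}}.$$

Each denominator is at least $K(\pi_0,\pi)$, so the limit is at most $t(\pi)$. The choice $\pi_0=\pi$ shows that it is at least $t(\pi)/3$. It remains to define $\omega$ by $\Lambda=0.3\,\omega^{-2}\ln4$. □

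For example, $t$ may alternate between $1$ and $n>1$ on the pairs $(n^j,n^{-j})$, $0\le j\le J$. Thus the halving time can have arbitrarily many, arbitrarily deep local minima as a function of the step ratio.

### 6.2 Scalar steps and convexity are needed

The VI analysis of [17] uses only monotonicity and the positive definiteness of certain matrices. The next result shows that such arguments cannot remove the square in the error-bound comparison.

**Proposition 6.3.** *Let $r=s=1$. In each of the following settings there is a family of problems, indexed by $\omega\downarrow0$, on which unrelaxed PDHG has $T=\mathcal O(1/\omega)$ while (1.6) has $T\ge c/\omega^2$ for some $c>0$.*

1. *The problems are convex quadratic programs, and $\gamma$ is replaced by a given matrix $\Gamma=\mathrm{diag}(\gamma_1,\gamma_2)$ with $1\le\gamma_1<\gamma_2<2$. Here $W=\mathrm{diag}(I,\Gamma^{-1})$.*
2. *The factor $\gamma\in(1,2)$ is a given scalar, and $\partial\theta$ is replaced by a monotone linear map.*

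*Proof.* Take $b=0$, $A=\omega A_0$, and the linear map $\omega G$ in place of $\partial\theta$. In the first setting let

$$G=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad A_0=\Gamma^{-1/2}.$$

In the second setting let $\Gamma=\gamma$ and

$$G=\begin{pmatrix}1&1&0\\1&1&\sqrt\gamma\\0&-\sqrt\gamma&0\end{pmatrix},\qquad A_0=(1,0,0).$$

In both settings $x^TGx=(x_1+x_2)^2$. Let $\Sigma=\Gamma$ for the relaxed method and $\Sigma=I$ for the unrelaxed one. The iteration matrix is

$$S=I-\omega B+\mathcal O(\omega^2),\qquad B=\begin{pmatrix}G&-A_0^T\\\Sigma A_0&0\end{pmatrix}.$$

With $W=\mathrm{diag}(I,\Sigma^{-1})$ we have $w^TWBw=(x_1+x_2)^2\ge0$. So $e^{-tB}$ is nonexpansive in the $W$-norm, and for some constant $c_0$,

$$\|S^k-e^{-k\omega B}\|_W\le(1+c_0\omega^2)^k-1.\tag{6.2}$$

Delete the symmetric part of $G$. What remains consists of two uncoupled oscillators, one containing $x_1$ and the other $x_2$. The matrix $B$ has an eigenvalue on the imaginary axis exactly when this undamped system has an eigenvector with $x_1+x_2=0$. This happens exactly when the two frequencies coincide.

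With relaxation, the frequencies are $(1,1)$ in the first setting and $(\sqrt\gamma,\sqrt\gamma)$ in the second. Hence $\|e^{-tB}\|_W=1$ for all $t\ge0$, and (6.2) gives $T\ge c/\omega^2$.

Without relaxation, the frequencies are $(\gamma_1^{-1/2},\gamma_2^{-1/2})$ and $(1,\sqrt\gamma)$. So there is $t_0>0$ with $\|e^{-tB}\|_W\le\frac14$ for $t\ge t_0$. Let $N=\lceil t_0/\omega\rceil$. For small $\omega$, (6.2) gives $\|S^k\|_W\le\frac12$ for $N\le k\le2N$. By submultiplicativity this holds for all $k\ge N$, and so $T\le N$. □

## 7 Conclusions

We have determined, up to constant factors, how the halving time of the customized PPA considered here can depend on scalar step sizes on a fixed convex problem. Larger admissible steps never lose more than a constant, and a wrong step ratio costs at most proportionally. Relaxing only the multiplier is safe up to $\gamma=2$ at a fixed margin from the stability boundary, whereas classical relaxation can lose a factor of order $1/(2-\alpha)$.

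These results concern the worst starting point and fixed parameters, and their constants are not optimized. Two questions remain open: the best constant in the comparison of $\gamma=1$ with $\gamma=2$, and a corresponding theory for parameters that change during the iteration.
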